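# The Price of Integral Flows in Constant Capacity Multicommodity Network Design

Claude

*Autonomous unpublished manuscript*

**Keywords:** network design; randomized rounding; computational hardness; valid inequalities

## Abstract

We determine how much the integral flow requirement can add to the cost of a multicommodity fixed-charge network design. We assume unit demands, an integer capacity $L\ge2$, and links that can be installed in any number of copies. The worst-case ratio between the optimal costs with integral and with continuous flows is exactly

$$\gamma_L=\max\Big\{\mathbb E\lceil Y_L/L\rceil,\ \mathbb E\lceil (1+Y_{L-1})/L\rceil\Big\},$$

where $Y_\lambda$ is Poisson with mean $\lambda$. This constant is $(5+e^{-2})/4\approx1.284$ for $L=2$, is always below $3/2$, and tends to $3/2$. Any continuous solution can be rounded within $\gamma_L$ in polynomial time. Achieving a smaller constant is NP-hard, even when a nearly optimal continuous solution is supplied. The results hold for both directed and undirected networks.

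## 1. Introduction

Transportation and telecommunication services buy capacity in modules, such as trucks, platoons and cables, and often must keep each shipment on a single route. Planning models commonly let shipments split, because most of the polyhedral theory of network design was developed for continuous flows. A planner who uses such a model needs to know how much more the design will cost once splitting is forbidden.

Cui and Mirchandani study the network design problem with a constant capacity limit (NDCL), in which unit demands follow single paths and every arc has capacity $L$. They prove NP-completeness for $L=2$ and propose several classes of valid inequalities. They also point out that integrality of the flows is what separates NDCL from the classical capacitated design model. This paper asks what that difference is worth. No finite bound is possible when arcs are scarce, so we let every link have as many parallel copies as needed. For such instances we find the exact worst-case ratio $\gamma_L$ for every $L\ge2$.

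| $L$ | 2 | 3 | 4 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\gamma_L$ | 1.2838 | 1.3401 | 1.3745 | 1.3911 | 1.4185 | 1.4734 | $3/2$ |

We also show that it is NP-hard to distinguish a design that already supports an integral routing from one for which every integral solution costs almost $\gamma_L$ times as much. The constant $\gamma_L$ is a guarantee relative to a given continuous solution. It is not an approximation ratio for NDCL, since the continuous design problem is itself hard.

Valid inequalities for continuous flows are developed by Padberg et al. (1985), Atamtürk et al. (2016) and Chouman et al. (2017). Atamtürk and Rajan (2002) and Greening et al. (2025) give inequalities for unsplittable flows. In buy-at-bulk design, a loss of a factor of two between the splittable and unsplittable versions is standard (see, e.g., Grandoni and Rothvoß (2010) for a single sink). The random path selection of Raghavan and Thompson (1987), combined with $\lceil x/L\rceil\le(x+L-1)/L$, gives $2-1/L$ in our setting. We know of no better earlier bound. Our algorithm is the same rounding, and our contribution is its exact analysis and a matching lower bound.

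Poisson constants are known to govern several other problems. Feige (1998) and Barman et al. (2021) obtain them for concave coverage objectives. Makarychev and Sviridenko (2018) obtain them for convex costs, and Paccagnan and Gairing (2021) prove tight hardness for convex costs when each agent chooses from an explicit list of resource sets. The installation cost $\lceil x/L\rceil$ is neither convex nor concave, so the convex ordering behind these upper bounds does not apply. Indeed, the Poisson distribution is not the worst case for $L=2$ or $L=3$. Our reduction adapts Feige's partition idea, the smooth label cover of Khot (2002), and the use of high girth to discourage unintended paths, as in Andrews (2004).

Section 2 states the model and proves the upper bound. Section 3 proves hardness and tightness. Section 4 draws consequences for valid inequalities and shows that our assumptions are needed. Section 5 concludes.

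## 2. Model and Rounding

### 2.1. Problem Definition

We are given a set $E$ of directed links, each with a fixed cost $f_e\ge0$ and a routing cost $c_e\ge0$. Each commodity $k\in K$ sends one unit from $s_k$ to $t_k$, and we assume that a path exists. An instance is *replicable* if its arc set $A$ consists of at least $3|K|$ identical copies of each link. For our purposes this is an unlimited supply. Model NDCL is

$$\min\ \sum_{a\in A} f_az_a+\sum_{a\in A}c_a\sum_{k\in K}x_a^k \tag{1}$$

subject to

$$x^k\text{ is a unit flow from }s_k\text{ to }t_k,\quad k\in K, \tag{2}$$

$$\sum_{k\in K}x_a^k\le Lz_a,\quad a\in A, \tag{3}$$

$$x_a^k\in\{0,1\},\quad z_a\in\{0,1\},\quad a\in A,\ k\in K. \tag{4}$$

The *continuous model* allows $x_a^k\in[0,1]$ and keeps $z$ binary. The *LP relaxation* relaxes both. We write $\mathrm{OPT}$, $\mathrm{OPT}_c$ and $\mathrm{LP}$ for the three optimal values. In the undirected version, flow in both directions counts toward (1) and (3).

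Throughout, $L\ge2$ is an integer and $\varphi(x)=\lceil x/L\rceil$. For a replicable instance, NDCL amounts to choosing one simple path per commodity so as to minimize

$$\sum_{e\in E}\big(f_e\,\varphi(\ell_e)+c_e\ell_e\big),$$

where the load $\ell_e$ is the number of paths using $e$. Let $Y_\lambda$ denote a Poisson variable with mean $\lambda$, and define

$$\alpha_L=\mathbb E\varphi(Y_L),\qquad \beta_L=\mathbb E\varphi(1+Y_{L-1}),\qquad \gamma_L=\max\{\alpha_L,\beta_L\}.$$

### 2.2. The Expected Cost of a Single Arc

Write $\Delta h(x)=h(x+1)-h(x)$. Then $\Delta\varphi(x)$ is $1$ if $L$ divides $x$, and $0$ otherwise. If $Z$ takes nonnegative integer values with probabilities $p(\cdot)$, it follows that

$$\mathbb E\varphi(Z)=\sum_{j\ge0}\Pr(Z>jL),\qquad \mathbb E\Delta^2\varphi(Z)=-p(0)+\sum_{j\ge1}\big(p(jL-1)-p(jL)\big). \tag{5}$$

We also use the numbers $\nu_L=L^{2L}/(2L)!$. They increase with $L$, because

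$$\frac{\nu_{L+1}}{\nu_L}=\Big(1+\frac1L\Big)^{2L}\frac{L+1}{4L+2}>1 .$$

Note that $\nu_3=729/720>1$ and $\nu_4>13/8$.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent nonnegative integer variables with means $q_i$, and let $\lambda=\sum_i q_i$. For every integer $\sigma\ge0$,*

$$\Big|\mathbb E\varphi\Big(\sigma+\sum_iZ_i\Big)-\mathbb E\varphi(\sigma+Y_\lambda)\Big|\le\sum_i\big(\mathbb E[Z_i(Z_i-1)]+q_i^2\big).$$

*Proof.* If $|\Delta h|\le1$, then for all integers $x\ge0$,

$$|h(x)-h(0)-x\Delta h(0)|\le2(x-1)_+\le x(x-1).$$

The variables $Z_i$ and $Y_{q_i}$ have the same mean, and $\mathbb E[Y_{q_i}(Y_{q_i}-1)]=q_i^2$. Hence

$$|\mathbb Eh(Z_i)-\mathbb Eh(Y_{q_i})|\le\mathbb E[Z_i(Z_i-1)]+q_i^2.$$

Replace the $Z_i$ by independent Poisson variables one at a time. □

**Proposition 1.** *We have $\gamma_2=\beta_2=(5+e^{-2})/4$, $\gamma_3=\beta_3$, and $\gamma_L=\alpha_L$ for $L\ge4$. Moreover, $\gamma_L<3/2$ for every $L$, and*

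$$\gamma_L=\frac32-\frac{2+o(1)}{3\sqrt{2\pi L}}\qquad\text{as }L\to\infty.$$

*Proof.* For $L=2$ and any $X$ with mean $2$,

$$\mathbb E\varphi(X)=1+\tfrac14\big(1-\mathbb E(-1)^X\big). \tag{6}$$

This gives $\alpha_2=(5-e^{-4})/4$ and $\beta_2=(5+e^{-2})/4$. For $L=3$, summing the tails in (5) gives $\alpha_3=1.3376\ldots$ and $\beta_3=1.3401\ldots$.

Let $L\ge4$. For $t\in[0,1]$, put $\lambda=L-t$ and $h(t)=\mathbb E\varphi(Y_\lambda)+t\,\mathbb E\Delta\varphi(Y_\lambda)$. Then $h(0)=\alpha_L$, $h(1)=\beta_L$, and $h'(t)=-t\,\mathbb E\Delta^2\varphi(Y_\lambda)$. Since $\lambda\le L$, every term of the last sum in (5) is nonnegative. Keeping $j=1$ and $j=2$ gives

$$e^{\lambda}\,\mathbb E\Delta^2\varphi(Y_\lambda)\ge-1+\frac{t\lambda^{L-1}}{L!}+\nu_L\Big(1-\frac tL\Big)^{2L-2}\Big(1-\frac{t^2}{L^2}\Big).$$

The middle term is at least $t$, because $(L-1)^{L-1}/L!$ equals $27/24$ at $L=4$ and increases with $L$. The last term is at least $\frac{13}{8}\cdot\frac{15}{16}e^{-2t}\ge1-t$. Here we used $(1-t/L)^{L-1}\ge e^{-t}$ and $(1-t)e^{2t}\le e/2$. Thus $h'\le0$ and $\alpha_L\ge\beta_L$.

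Now let $p(\cdot)$ be the distribution of $Y_L$, still with $L\ge4$. Ramanujan's equation (see Choi (1994)) states that $\Pr(Y_L<L)+\vartheta_Lp(L)=1/2$, where $1/3<\vartheta_L<1/2$ and $\vartheta_L\to1/3$. Therefore

$$\alpha_L=\tfrac32-(1-\vartheta_L)p(L)-e^{-L}+\sum_{j\ge2}\Pr(Y_L>jL).$$

The final sum is at most

$$\mathbb E(Y_L-2L)_+\le p(2L)\sum_{i\ge1}i2^{-i}=2p(L)\prod_{i=1}^L\frac{L}{L+i}.$$

The product is exponentially small in $L$. Its last three factors show that it is at most $2/9$. Hence $\alpha_L<3/2$, and Stirling's formula gives the asymptotic statement. □

Call $X$ a *Bernoulli sum* if it is a sum of finitely many independent $0$–$1$ variables. We need two results of Hoeffding (1956).

**(H1)** Among sums of $r$ independent Bernoulli variables with a given total mean, the expectation of any function is maximized by one whose success probabilities take at most one value other than $0$ and $1$.

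**(H2)** If such a sum $X$ has mean $\lambda$ and $j\ge\lambda$ is an integer, then $\Pr(X>j)\le\Pr(\mathrm{Bin}(r,\lambda/r)>j)$.

Padding $X$ with zeros and letting $r\to\infty$ in (H2) gives $\Pr(X>j)\le\Pr(Y_\lambda>j)$.

**Lemma 2.** *If $X$ is a Bernoulli sum with $\mathbb EX\le L$, then $\mathbb E\varphi(X)\le\gamma_L$.*

*Proof.* By adding variables we may assume $\mathbb EX=L$. For $r>L$, let $m_r$ be the maximum of $\mathbb E\varphi(X)$ over sums of $r$ variables with mean $L$. We show that

$$m_r\le\max\{\gamma_L,\ \mathbb E\varphi(\mathrm{Bin}(r,L/r))\}. \tag{7}$$

This suffices, because $m_r$ is nondecreasing in $r$ and the binomial term tends to $\alpha_L$ by Lemma 1.

Let $X$ be a maximizer of the form given by (H1). Suppose one of its variables is constantly $1$. Then $X-1$ is a Bernoulli sum with mean $L-1$, and (H2) with (5) gives $\mathbb E\varphi(X)\le\beta_L$. Otherwise $X\sim\mathrm{Bin}(n,L/n)$ for some $n$ with $L<n\le r$. If $n=r$, then (7) holds, so assume $n<r$.

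*Case 1: $L=2$.* Here $\mathbb E(-1)^X=(1-4/n)^n\ge-1/27>-e^{-2}$. By (6), $\mathbb E\varphi(X)<\beta_2$.

*Case 2: $L\ge3$ and $n\le2L$.* Now $\mathbb E\varphi(X)=\Pr(X>0)+\Pr(X>L)$. For $L=3$ and $n=4,5,6$, the values are $1.3125$, $1.32672$ and $1.328125$, all below $\beta_3$. For $L\ge4$,

$$e^L\Pr(Y_L>2L)\ge\nu_L\,\frac{L}{2L+1}\Big(1+\frac{L}{2L+2}\Big)\ge\frac{13}8\cdot\frac49\cdot\frac75>1.$$

Thus $\Pr(Y_L>0)+\Pr(Y_L>2L)>1$, and (H2) gives $\mathbb E\varphi(X)\le1+\Pr(Y_L>L)\le\alpha_L$.

*Case 3: $L\ge3$ and $n>2L$.* We show that $X$ is not a maximizer. Since $n<r$, we may replace one variable of mean $q=L/n$ by two variables of mean $q/2$. This changes the objective by $\frac{q^2}{4}\mathbb E\Delta^2\varphi(Z)$, where $Z\sim\mathrm{Bin}(n-1,q)$. The distribution $p(\cdot)$ of $Z$ satisfies

$$\frac{p(x+1)}{p(x)}=\frac{(n-1-x)L}{(x+1)(n-L)},\qquad 0\le x\le n-1.$$

It is therefore nonincreasing from $L-1$ onward, and every term of the last sum in (5) is nonnegative. With $t=1/(n-L)$, the term $j=2$ satisfies

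$$\frac{p(2L-1)-p(2L)}{p(0)}=\binom n{2L}\Big(\frac L{n-L}\Big)^{2L}=\nu_L\prod_{i=-L+1}^{L}(1+it).$$

The logarithm of the right side is concave in $t$ on $[0,1/L]$. It is positive at $t=0$, since $\nu_L>1$. It is zero at $t=1/L$, which corresponds to $n=2L$. So it is positive for $0<t<1/L$. Hence $\mathbb E\Delta^2\varphi(Z)>0$, and the replacement strictly increases the objective. □

### 2.3. Rounding a Continuous Solution

**Theorem 1.** *Consider a replicable instance, directed or undirected, and a feasible solution of the continuous model with total fixed cost $F$ and total routing cost $F'$. One can compute in deterministic polynomial time a feasible NDCL solution of cost at most $\gamma_LF+F'$.*

*Proof.* Decompose each $x^k$ into at most $|A|$ weighted simple paths in the network of copies, discarding cycles. Independently for each commodity, select one path with probability equal to its weight. Let $X_a$ be the number of selected paths on the installed copy $a$. By (3), $X_a$ is a Bernoulli sum with mean at most $L$.

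Replace each installed copy $a$ by $\varphi(X_a)$ copies. At most $|K|$ copies of any link are needed, and the resulting solution costs

$$\sum_{a:\,z_a=1}\big(f_a\varphi(X_a)+c_aX_a\big).$$

By Lemma 2, its expected cost is at most $\gamma_LF+F'$.

The distribution of a Bernoulli sum can be computed by repeated convolution. We can therefore fix the paths one commodity at a time without increasing the conditional expected cost. □

## 3. Computational Hardness

We construct networks in which one copy of each link carries a continuous solution. In a positive instance, some integral routing puts exactly $L$ commodities on every shared link. In a negative instance, every routing costs nearly as much as if these loads were independent samples from the worst distribution of Section 2.2.

### 3.1. Label Cover and Sampling Lists

A *label cover* instance is a bipartite graph with sides $V$ and $W$. Each edge $\omega=(v,w)$ carries a map $\pi_\omega:[R]\to[R']$. A labeling $\chi$ gives labels from $[R]$ to $V$ and labels from $[R']$ to $W$. It satisfies $\omega$ if $\pi_\omega(\chi(v))=\chi(w)$. In this section $a$ and $b$ denote labels. The next lemma is a standard form of smooth label cover (Khot (2002)).

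**Lemma 3.** *For every $\eta\in(0,1)$, it is NP-hard to distinguish positive instances, in which some labeling satisfies all edges, from negative instances, in which every labeling satisfies at most an $\eta$ fraction. This holds under the following restrictions.*

1. *The graph is biregular, and its degrees and $R,R'$ depend only on $\eta$.*
2. *Every set $\pi_\omega^{-1}(b)$ has size $R/R'$.*
3. *For each $v\in V$ and $a\ne a'$, at most an $\eta$ fraction of the edges $\omega$ at $v$ have $\pi_\omega(a)=\pi_\omega(a')$.*

*Proof.* Feige et al. (2002) show that, for some $\psi>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic. Label each edge of such a graph by one of its six proper colorings, label each vertex by a color, and let the maps be restrictions. This instance has properties 1 and 2, and its value is either $1$ or at most $1-\psi/2$. Parallel repetition (Raz (1998)) reduces the second value to $\eta$ and preserves both properties. Call the resulting sides $V_0$ and $W_0$.

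Let $T=\lceil1/\eta\rceil$ and $V=V_0^T$. Join each $v\in V$ to every tuple obtained by replacing one of its entries by a neighbor in $W_0$. These tuples form $W$. Labels are tuples of labels. The map on an edge is the original map in the replaced position and the identity elsewhere.

Properties 1 and 2 and satisfiability are preserved. Fixing the replaced position and all other entries gives a copy of the original instance, so a negative instance stays negative. Two distinct labels have the same image only if the replaced position is the only one in which they differ. This gives property 3. □

The second tool follows from the deletion method of Erdős and Hajnal (1966). It matters that $D$ does not depend on $\Lambda$.

**Lemma 4.** *For all positive integers $M,Q,\rho$ and all $\delta\in(0,1)$, there is an integer $D$ with the following property. For every $\Lambda$ there are $n$, $m\ge\rho n$, and lists $H_1,\dots,H_Q$, each consisting of $m$ tuples from $[n]^M$, such that:*

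1. *Each tuple has distinct entries, and each element of $[n]$ lies in at most $D$ tuples in total.*
2. *The incidence graph between the elements and all the tuples has no cycle of length at most $\Lambda$.*
3. *For every list and all $S_1,\dots,S_M\subseteq[n]$, the fraction of its tuples in $S_1\times\dots\times S_M$ is within $\delta$ of $\prod_j(|S_j|/n)$.*

*Proof.* Fix an integer $\kappa\ge\max\{2\rho,2M/\delta^2\}$, and draw $\kappa n$ independent uniform tuples for each list. By Hoeffding's inequality, property 3 with tolerance $\delta/2$ fails with probability at most $2Q\,2^{Mn}e^{-\kappa n\delta^2/2}$, which tends to zero.

Call a tuple *bad* if it has a repeated entry, lies on a cycle of length at most $\Lambda$, or shares an element with at least $D$ other tuples. The expected number of tuples with a repeated entry is at most $Q\kappa M^2$. The expected number of cycles of length $2j$ is at most $(Q\kappa M^2)^j$. Neither bound depends on $n$.

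A given tuple meets at most $Q\kappa M^2$ others in expectation. By Markov's inequality, taking $D\ge16Q^2\kappa M^2/\delta$ makes the expected number of bad tuples of the third kind at most $\delta\kappa n/16$. For large $n$, there are thus at most $\delta\kappa n/4$ bad tuples with probability at least $1/2$.

Choose an outcome for which both estimates hold. Delete exactly $\lfloor\delta\kappa n/2\rfloor$ tuples from each list, including all bad ones. This changes each frequency by at most $\delta/2$ and leaves at least $\rho n$ tuples per list. □

### 3.2. The Network

Choose $\sigma\in\{0,1\}$ such that $\gamma_L=\mathbb E\varphi(\sigma+Y_\lambda)$, where $\lambda=L-\sigma$. Fix $\eta\in(0,1)$ and take an instance from Lemma 3.

**Templates.** A *template* $\tau$ consists of a center $w\in W$ and an edge $\omega_{b,i}$ at $w$ for each $(b,i)\in[R']\times[\lambda]$. Edges may repeat. Its *slots* are the triples $(b,i,a)$ with $\pi_{\omega_{b,i}}(a)=b$, so there are $M=\lambda R$ slots. Number them $1,\dots,M$. If slot $j$ is $(b,i,a)$, let $a_j(\tau)=a$, and let $v_j(\tau)$ be the end of $\omega_{b,i}$ in $V$.

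Let $\mathcal T$ be the set of all templates. Every $v\in V$ occurs in at least one template and in only boundedly many. Thus $|V|\le M|\mathcal T|$. We can also color the templates greedily, using a constant number $Q$ of colors, so that templates sharing a vertex of $V$ get different colors.

Set

$$\delta=\frac{\eta}{2^M(M+1)},\qquad\theta=\frac{\eta}{M+2},\qquad\rho=\Big\lceil\frac{LRM}{\eta}\Big\rceil .$$

Take $D$ from Lemma 4, put $\Lambda=\lceil2LD/\theta\rceil$, and take the corresponding lists. They depend only on $L$ and $\eta$, so exhaustive search finds them in constant time.

**Commodities and trunks.** Create a *real* commodity for each $(v,u)\in V\times[n]$, with label set $[R]$. For each template $\tau$ and each tuple $h$ in the list of its color, create a link $g=(\tau,h)$ from a new node $g^-$ to a new node $g^+$. We call these links *trunks*, and their number is $B=m|\mathcal T|$.

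For $j=1,\dots,M$, the trunk $(\tau,h)$ *serves* the commodity $(v_j(\tau),h_j)$ with label $a_j(\tau)$. These $M$ commodities are distinct, because the entries of $h$ are distinct. If $\sigma=1$, each trunk also serves its own *dummy* commodity, which has a single label.

**Routes.** Give each commodity $k$ two new nodes $s_k$ and $t_k$, and fix an order of the trunks. For each label $a$ of $k$, form a *route* that starts at $s_k$, traverses in order the trunks serving $k$ with label $a$, and ends at $t_k$. Fill the gaps with new links, called *connectors*, that belong to this route only. The resulting directed network is acyclic and has polynomial size. Make the instance replicable.

**Costs.** All routing costs are zero. Each trunk has fixed cost $1$. The first connector of each route of a real commodity has fixed cost $L$, and every other connector has fixed cost $\theta$.

Let $C$ be the cost of one copy of every link. The real commodities have $R|V|n\le RMB/\rho$ routes, and at most $(M+2)B$ connectors have cost $\theta$. Therefore

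$$B\le C\le(1+2\eta)B. \tag{8}$$

### 3.3. Analysis of the Reduction

**Lemma 5.** *One copy of every link supports a continuous solution. If the label cover instance is positive, it also supports an integral solution.*

*Proof.* Split each real commodity equally among its $R$ routes, and send each dummy along its route. Each trunk carries $M/R+\sigma=L$, and each connector carries at most $1$.

If $\chi$ satisfies all edges, send $(v,u)$ along its route $\chi(v)$. Consider a trunk whose template has center $w$. Among the slots with a given pair $(b,i)$, exactly one is used if $b=\chi(w)$, and none is used otherwise. The load is therefore $\lambda+\sigma=L$. □

Commodities may also use paths that are not routes. The next lemma shows that this does not help. For a path $P$, let $f_{\rm con}(P)$ be the total fixed cost of its connectors.

**Lemma 6.** *Let $P$ be a simple path from $s_k$ to $t_k$, ignoring directions. Then $k$ has a route $P'$ such that at most $f_{\rm con}(P)/L$ trunks of $P'$ lie outside $P$.*

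*Proof.* Let $I$ be the bipartite graph that joins each trunk to the commodities it serves. Dummies are leaves of $I$. Map the rest of $I$ to the incidence graph of Lemma 4 by $(v,u)\mapsto u$ and $(\tau,h)\mapsto h$.

This map is injective on every neighborhood. At a trunk, this holds because the entries of $h$ are distinct. At a commodity $(v,u)$, two trunks with the same image have templates of the same color that both contain $v$, so the trunks coincide.

It follows that every commodity is served by at most $D$ trunks. It also follows that a cycle of $I$ maps to a closed nonbacktracking walk of the same length. Hence $I$ has no cycle of length at most $\Lambda$.

If $P$ has at least $LD/\theta$ connectors, then $f_{\rm con}(P)/L\ge D$ and any route will do. Suppose it has fewer. Project the network onto $I$ by sending $s_{k'},t_{k'}$ to $k'$ and $g^-,g^+$ to $g$. A connector of $k'$ between trunks $g$ and $g'$ becomes the walk $g,k',g'$. A connector between a terminal of $k'$ and a trunk $g$ becomes the edge $k'g$. All other links become single vertices.

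The path $P$ becomes a closed walk of length less than $\Lambda$. Its edges contain no cycle, so it traverses each of them an even number of times. Exactly two connectors project across a given edge $k'g$, namely those before and after $g$ on the unique route of $k'$ through $g$. So $P$ contains both of them or neither. Consequently, *$P$ contains either all or none of the connectors of each route.*

Since $P$ has exactly one link at $s_k$, it contains the connectors of exactly one route $P'$ of $k$. Let $g$ be a trunk of $P'$ outside $P$. Then $P$ visits $g^-$, and its second link there is a connector of some commodity $k'\ne k$. Therefore $P$ contains the first connector of a route of $k'$. The commodity $k'$ is not a dummy, because a dummy's origin has degree one and cannot be an interior node of $P$. So this first connector costs $L$.

Different trunks $g$ give different commodities $k'$, since $I$ has no cycle of length four. Thus $f_{\rm con}(P)$ is at least $L$ times the number of trunks of $P'$ outside $P$. □

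**Lemma 7.** *Assign each commodity one of its routes, and let $\ell'_g$ be the resulting load of trunk $g$. Then $\sum_g\ell'_g\ge(L-\eta)B$. If the label cover instance is negative, then*

$$\sum_g\varphi(\ell'_g)\ge\big(\gamma_L-(2L+1)\eta\big)B.$$

*Proof.* Let $\mu_v(a)$ be the fraction of $u\in[n]$ for which $(v,u)$ uses route $a$. For a template $\tau$, let $S_j$ be the set of $u$ for which $(v_j(\tau),u)$ uses route $a_j(\tau)$. The load of $(\tau,h)$ is $\sigma+\sum_j\mathbf 1[h_j\in S_j]$.

Let $X_\tau$ be $\sigma$ plus a sum of independent Bernoulli variables with means $\mu_{v_j(\tau)}(a_j(\tau))$. Apply property 3 of Lemma 4 to the $2^M$ products formed from the sets $S_j$ and their complements. Since $2^M(M+1)\delta=\eta$, the averages of $\ell'_g$ and $\varphi(\ell'_g)$ over the trunks of $\tau$ are within $\eta$ of $\mathbb EX_\tau$ and $\mathbb E\varphi(X_\tau)$, respectively.

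All templates have equally many trunks, and all centers have equally many templates. We may thus average over $\tau$ by choosing $w$ uniformly and then choosing the edges $\omega_{b,i}$ independently and uniformly at $w$. Let $Z_{b,i}$ be the sum of the Bernoulli variables in the slots $(b,i,\cdot)$. Given $w$, the $Z_{b,i}$ are independent, with means

$$q_w(b)=\mathbb E_{\omega=(v,w)}\ \mu_v\big(\pi_\omega^{-1}(b)\big).$$

Since $\sum_bq_w(b)=1$, the mean of $X_\tau$ is $\sigma+\lambda=L$. This proves the first claim.

For the second claim we bound the two error terms in Lemma 1. For each $i$, biregularity and property 3 of Lemma 3 give

$$\mathbb E\sum_bZ_{b,i}(Z_{b,i}-1)=\mathbb E_{\omega=(v,w)}\sum_{a\ne a'}\mu_v(a)\mu_v(a')\,\mathbf 1[\pi_\omega(a)=\pi_\omega(a')]\le\eta,$$

where $\omega$ is now a uniform edge of the whole instance.

Next, label each $v$ according to $\mu_v$ and each $w$ according to $q_w$, all independently. The expected fraction of satisfied edges is $\mathbb E_w\sum_bq_w(b)^2$. In a negative instance this is at most $\eta$.

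Applying Lemma 1 for each $w$ and averaging, we obtain

$$\mathbb E\varphi(X_\tau)\ge\mathbb E\varphi(\sigma+Y_\lambda)-2\lambda\eta\ge\gamma_L-2L\eta.$$

The second claim follows. □

**Theorem 2.** *Fix $L\ge2$ and $\epsilon>0$. Suppose we are given a replicable instance with zero routing costs, together with a continuous solution that installs one copy of each link and has cost $C\le(1+\epsilon)\mathrm{LP}$. It is NP-hard to distinguish the following cases:*

*(a) the same design supports an integral routing;*

*(b) $\mathrm{OPT}\ge(\gamma_L-\epsilon)C$.*

*This holds for directed acyclic networks and for undirected networks.*

*Proof.* Use the network of Section 3.2, with or without its directions, and the continuous solution of Lemma 5. By that lemma, positive instances fall in case (a).

Take any simple paths $P_k$, with loads $\ell_e$. Let $P'_k$ be the routes given by Lemma 6, with loads $\ell'_g$. On connectors we use $\varphi(x)\ge x/L$, and on trunks we use $0\le\Delta\varphi\le1$. This gives

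$$\sum_ef_e\varphi(\ell_e)\ \ge\ \sum_g\varphi(\ell_g)+\sum_k\frac{f_{\rm con}(P_k)}{L}\ \ge\ \sum_g\varphi(\ell'_g).$$

By Lemma 7, a negative instance has $\mathrm{OPT}\ge(\gamma_L-(2L+1)\eta)B$.

To bound the LP value, let each $P_k$ be a shortest path under the fixed costs. Constraints (3) imply $\mathrm{LP}\ge\frac1L\sum_kf(P_k)$. By Lemma 6, $f(P_k)$ is at least the number of trunks on $P'_k$. The first claim of Lemma 7 then gives $\mathrm{LP}\ge(1-\eta)B$ for positive and negative instances alike.

In view of (8), the theorem follows by taking $\eta$ small enough. □

The reduction maps every negative instance to a network with $\mathrm{OPT}\ge(\gamma_L-\epsilon)C$ and $\mathrm{OPT}_c\le C$. Such networks therefore exist without any complexity assumption. Combining this with Theorem 1 answers our question.

**Theorem 3.** *For every integer $L\ge2$, the supremum of $\mathrm{OPT}/\mathrm{OPT}_c$ over replicable instances with $\mathrm{OPT}_c>0$ is $\gamma_L$. The supremum is the same for directed, directed acyclic and undirected networks.*

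## 4. Limits on Strengthening the NDCL Model

### 4.1. Valid Inequalities

We return to directed networks, and $a$ again denotes an arc. Cui and Mirchandani use strong inequalities, cover inequalities, and two- and three-partition flow cover inequalities. All of these follow from the integrality of $z$ alone, so they hold for the continuous model. By Theorem 3, the convex hull of that entire model still leaves a worst-case gap of exactly $\gamma_L$ on replicable instances.

Their remaining class does use the integrality of $x$. Choose an arc $a_k$ for each commodity, and let $r_m$ be the maximum of $\sum_kx^k_{a_k}$ over the LP relaxation. The *incompatible r-arc-commodity inequality* is $\sum_kx^k_{a_k}\le\lfloor r_m\rfloor$.

**Proposition 2.** *On a replicable instance, every incompatible r-arc-commodity inequality is implied by the LP relaxation.*

*Proof.* Let $K_a$ be the set of commodities $k$ with $a_k=a$ that have some unit flow using $a$. Then $r_m\le\sum_a\min\{L,|K_a|\}$.

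For each $a$, select $\min\{L,|K_a|\}$ members of $K_a$. By flow decomposition, each selected $k$ has a flow through $a_k$ consisting of a simple path and at most one simple cycle. This flow uses each link at most twice. Give every other commodity a simple path.

Keep one unit of each selected commodity on $a_k$. Move all other flow to copies that are private to its commodity and distinct from all the chosen arcs. At most $3|K|$ copies of each link are needed. This solution attains the bound, so $r_m$ is an integer. □

New inequalities that exploit integral flows cannot remove the gap either, if they are easy to separate.

**Proposition 3.** *Fix $L\ge2$. Let $\mathcal F$ be any class of inequalities that are valid for NDCL, have polynomial encoding length, and can be separated in polynomial time. Unless $\mathrm P=\mathrm{NP}$, for every $\epsilon\in(0,\gamma_L-1)$ there is a replicable instance on which the continuous model, with $z$ binary and all of $\mathcal F$ added, has value at most $\mathrm{OPT}/(\gamma_L-\epsilon)$.*

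*Proof.* Take an instance from Theorem 2 and fix $z$ to the given design. The ellipsoid method decides in polynomial time whether some $x$ with entries in $[0,1]$ satisfies (2), (3) and $\mathcal F$. In case (a) the answer is yes. If the answer were always no in case (b), then $\mathrm P=\mathrm{NP}$. So on some instance in case (b), the strengthened model has a solution of cost $C\le\mathrm{OPT}/(\gamma_L-\epsilon)$. □

### 4.2. The Role of the Assumptions

**Example for scarce arcs.** Take an instance in case (b) of Theorem 2 with $\epsilon<\gamma_L-1$, and offer only one copy of each link. The continuous model is feasible at cost $C$, but NDCL is infeasible. Adding an expensive direct arc for each commodity makes $\mathrm{OPT}/\mathrm{OPT}_c$ finite but arbitrarily large.

**Example for non-unit demands.** Let every demand be $d$, and let $L=qd-1$ with integers $d,q\ge2$. Take $L$ groups of $q$ commodities, where group $i$ travels from $s_i$ to $t_i$. Each group has a direct link of fixed cost $1$. There is also a common link $(u,u')$ of fixed cost $q$, with free links $(s_i,u)$ and $(u',t_i)$. All links can be copied, and all routing costs are zero.

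In the continuous model, each group sends $L$ units directly and one unit over the common link. The total cost is $L+q$.

In an integral solution, each commodity on the common link accounts for a cost of at least $qd/L>1$. A group that avoids the common link needs two copies of its direct link. A group that uses both links pays at least $1$ on each, and a group that uses only the common link pays at least $q\ge2$. Hence $\mathrm{OPT}\ge2L$.

The ratio $2L/(L+q)$ approaches $2$ as $d$ and $q$ grow, even though $d/L\to0$. Small demands alone therefore do not give a bound below $2$.

## 5. Conclusions

With unit demands, an integer capacity $L\ge2$ and replicable links, the integral flow requirement raises the optimal design cost by a factor of at most $\gamma_L<3/2$, and no smaller constant is valid. For capacity two, the worst-case increase is about 28.4%. Independent path selection attains this bound. Unless $\mathrm P=\mathrm{NP}$, neither polynomial-time rounding nor polynomially separable cuts improve it in the worst case.

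Our extremal networks rely on high girth and many origins. The exact price remains open for planar networks and for a fixed number of origins greater than one.

## References

Andrews, M., 2004. Hardness of buy-at-bulk network design, in: Proceedings of FOCS, pp. 115–124.

Atamtürk, A., Gómez, A., Küçükyavuz, S., 2016. Three-partition flow cover inequalities for constant capacity fixed-charge network flow problems. Networks 67, 299–315.

Atamtürk, A., Rajan, D., 2002. On splittable and unsplittable flow capacitated network design arc-set polyhedra. Mathematical Programming 92, 315–333.

Barman, S., Fawzi, O., Fermé, P., 2021. Tight approximation guarantees for concave coverage problems, in: Proceedings of STACS.

Choi, K.P., 1994. On the medians of gamma distributions and an equation of Ramanujan. Proceedings of the American Mathematical Society 121, 245–251.

Chouman, M., Crainic, T.G., Gendron, B., 2017. Commodity representations and cut-set-based inequalities for multicommodity capacitated fixed-charge network design. Transportation Science 51, 650–667.

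Cui, T., Mirchandani, P. Constant capacity multicommodity fixed-charge network design problems. Preprint.

Erdős, P., Hajnal, A., 1966. On chromatic number of graphs and set-systems. Acta Mathematica Academiae Scientiarum Hungaricae 17, 61–99.

Feige, U., 1998. A threshold of ln n for approximating set cover. Journal of the ACM 45, 634–652.

Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A., 2002. Approximating the domatic number. SIAM Journal on Computing 32, 172–195.

Grandoni, F., Rothvoß, T., 2010. Network design via core detouring for problems without a core, in: Proceedings of ICALP.

Greening, L.M., Dey, S.S., Erera, A.L., 2025. Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. arXiv:2512.25018.

Hoeffding, W., 1956. On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics 27, 713–721.

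Khot, S., 2002. Hardness results for coloring 3-colorable 3-uniform hypergraphs, in: Proceedings of FOCS.

Makarychev, K., Sviridenko, M., 2018. Solving optimization problems with diseconomies of scale via decoupling. Journal of the ACM 65(6).

Paccagnan, D., Gairing, M., 2021. In congestion games, taxes achieve optimal approximation. arXiv:2105.07480.

Padberg, M.W., Van Roy, T.J., Wolsey, L.A., 1985. Valid linear inequalities for fixed charge problems. Operations Research 33, 842–861.

Raghavan, P., Thompson, C.D., 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 365–374.

Raz, R., 1998. A parallel repetition theorem. SIAM Journal on Computing 27, 763–803.
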